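# Cost-Sensitive Online Classification with Exponential-Weights Regret in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order online classifiers run in time proportional to the number of nonzero features, but their regret grows polynomially with the norm of the comparator. Full-matrix methods are slower, and the guarantees of their sketched versions depend on the spectrum of the data. We show that this trade-off disappears on long streams.

Consider $T$ samples in the unit ball of $\mathbb R^d$, with nonnegative convex 1-Lipschitz losses that vanish somewhere in $[-1,1]$. After rescaling, these include the cost-sensitive hinge losses. Let $D=d\ln(BT)$. We give a randomized learner with clipped predictions that, with probability $1-1/T$, has regret $O(\sqrt{DL}+D)$ against every linear predictor of norm at most $B$ and cumulative loss $L$. It uses $O(\mathrm{nnz}+T)+\mathrm{poly}(D)$ arithmetic operations in total, where nnz counts the nonzero features. The stream may depend on past predictions, and no rank assumption is made. The regret is optimal up to a constant factor when $d\ge2$, $B\ge16d$, $T\le B^{O(1)}$ and $D\lesssim L\lesssim T$. The additive polynomial has high degree.

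## 1 Introduction

Fraud detection, malicious URL filtering and similar tasks produce long streams of sparse samples, in which the important class is rare. A learner for such a stream should have low misclassification cost, and it should spend little more time on a sample than it takes to read it.

Existing methods give up one of these goals. Cost-sensitive online gradient descent [2] touches only the nonzero features. However, its regret against a comparator $u$ scales as $\|u\|\sqrt T$, and $\|u\|$ can be enormous when the margin is small or the features are badly conditioned.

Zhao et al. [1] introduced the second-order algorithm ACOG, which needs order $d^2$ time per update. Its regret bound still contains a factor that is at least $\|u\|$. To restore sparse running time they used Oja's sketch, following Luo et al. [3], and left the regret of the resulting method open. Guarantees for other sketches degrade with the discarded part of the spectrum [3], [4].

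Continuous exponential weights depends only logarithmically on the norm [5], [6], [7]. Its direct implementation stores the whole stream and samples from a new log-concave distribution in every round.

We prove that the regret of exponential weights can be attained in the running time of the Perceptron, up to a constant factor and an additive $\mathrm{poly}(D)$. The table compares worst-case bounds for 1-Lipschitz losses and comparators of norm at most $B$.

| Method | Regret bound | Total time |
|---|---|---|
| Gradient descent [2] | $O(B\sqrt T)$ | $O(\mathrm{nnz}+T)$ |
| ACOG [1] | $O(D_\mu\sqrt{dT\log T})$, with $D_\mu\ge\lVert u\rVert$ | $O(d^2T)$ |
| Online Newton method of [3] | $\tilde O(\sqrt{dT})$, if all $\lvert u^\top x_t\rvert\le1$ | $O(d^2T)$ |
| Exponential weights | $O(\sqrt{DL}+D)$ | $\mathrm{poly}(D,T)$ |
| This paper | $O(\sqrt{DL}+D)$ | $O(\mathrm{nnz}+T)+\mathrm{poly}(D)$ |

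To our knowledge, this hinge-loss regret was not previously known in time $T\cdot\mathrm{poly}(D)$, even for dense data. For the weighted sum of sensitivity and specificity, our result gives an excess term of order $\sqrt{D/T_p}+D/T_p$ over any comparator of bounded normalized loss. Here $T_p$ is the number of positive samples.

Section 2 presents the algorithm, its guarantees and a lower bound. Section 3 treats the running time, and Section 4 concludes. Proofs are in Appendix A, and related work is in Appendix B.

## 2 Setup and Algorithm

### 2.1 Problem Setting

The learner knows $T\ge8$ and $B\ge1$. Write
$$\mathcal B=\{u\in\mathbb R^d:\|u\|\le B\},\qquad D=d\ln(BT),\qquad \|x\|_\Sigma=\sqrt{x^\top\Sigma x}.$$
Let $v_+=\max(v,0)$, and let $[v]$ denote $v$ clipped to $[-1,1]$.

In round $t$, an adversary chooses a sample $x_t$ with $\|x_t\|\le1$. It also chooses a convex 1-Lipschitz loss $\ell_t:\mathbb R\to[0,\infty)$ that vanishes at some point of $[-1,1]$. The learner sees $x_t$, predicts $\hat v_t\in[-1,1]$, and then receives $\ell_t$. The adversary may use all earlier predictions, but it has no other access to the learner's random choices. The assumptions give
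$$\ell_t([v])\le\min\{2,\ell_t(v)\}.\tag{1}$$
The loss of a comparator is $L(u)=\sum_t\ell_t(u^\top x_t)$. Its predictions need not be bounded.

Samples arrive as lists of nonzero entries, and $\mathrm{nnz}=\sum_t\|x_t\|_0$. We charge unit time for real arithmetic, for a uniform or Gaussian random number, and for evaluating $\ell_t$ or its right derivative $\ell_t'$.

In cost-sensitive classification the labels are $y_t\in\{-1,1\}$. Let $T_p,T_n$ count the positive and negative samples, and let $M_p,M_n$ count the mistakes on them. The metrics of [1], [2] are
$$\mathit{sum}=1-\alpha_p\frac{M_p}{T_p}-\alpha_n\frac{M_n}{T_n},\qquad \mathit{cost}=c_pM_p+c_nM_n,$$
where $\alpha_p+\alpha_n=1$. Fix $\rho\ge1$. Put $\rho_t=\rho$ if $y_t=1$, and $\rho_t=1$ otherwise. The two cumulative surrogate losses in [1] are
$$L^{I}(u)=\sum_t(\rho_t-y_tu^\top x_t)_+,\qquad L^{II}(u)=\sum_t\rho_t(1-y_tu^\top x_t)_+.$$

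### 2.2 Algorithm

For a convex function $F$ on $\mathcal B$, let $\pi=\pi_F$ have density proportional to $e^{-F}$ on $\mathcal B$. Denote its mean and covariance by $\mu_\pi$ and $\Sigma_\pi$. Our algorithm, Lazy Tempered Online Gradient descent (LTOG), keeps a compressed version $F$ of the cumulative loss. It divides time into *stages*, stages into *epochs*, and epochs into *blocks*.

A stage has a fixed learning rate $\eta$. An epoch uses fixed estimates $(\mu,\Sigma)$ of the moments of $\pi_F$, and runs gradient descent from $\mu$ with preconditioner $\Sigma$. The step is a constant factor larger than is needed to follow the mean of exponential weights. This produces a gain whenever the iterate travels far, and that gain limits the number of epochs.

Within a block, even the weight vector is frozen. With a small probability, the learner computes its current score and extrapolates beyond it, so that the expected score is correct. This causes no error where the loss is linear. Where the loss bends, the same curvature helps to concentrate $\pi_F$ and pays for the error.

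At the end of an epoch, the linear part of its loss is added to $F$ exactly, while the curved part is subsampled. The sampling error grows with the distance from $\mu$. We cancel it by *tempering*, that is, by multiplying the old $F$ by $1-\zeta$.

Given an integer sketch size $m\ge1$, set
$$\varepsilon=10^{-8},\quad K=10\,T^{8/m}\ln(mT),\quad q=d^{-2},\quad \delta=\frac{\varepsilon q}{40K},$$
$$\gamma=\frac{\varepsilon^2}{2K^2},\quad \zeta=\frac{\gamma^2}{100d},\quad N=\frac{100d}{\zeta^2}\ln\frac{48BT^2}{\zeta}.$$
Section 3.1 explains how to obtain estimates that satisfy
$$\Sigma_\pi\preceq\Sigma\preceq4\Sigma_\pi,\qquad \|\mu-\mu_\pi\|_{\Sigma^{-1}}\le\zeta\tag{2}$$
with probability at least $1-T^{-3}$.

We next describe the information kept from a loss. Given a score $\bar p_t$ and a width $\omega_t\ge0$, define
$$b_t=\ell_t'(\bar p_t),\quad j_t^+=\ell_t'(\bar p_t+\omega_t)-b_t,\quad j_t^-=b_t-\ell_t'(\bar p_t-\omega_t),\quad j_t=j_t^++j_t^-.$$
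The tangent at $\bar p_t$ is $\tau_t(v)=\ell_t(\bar p_t)+b_t(v-\bar p_t)$. Convexity and nonnegativity of $\ell_t$ show, respectively, that each of
$$h_t^1(v)=j_t^+(v-\bar p_t-\omega_t)_++j_t^-(\bar p_t-\omega_t-v)_+,\qquad h_t^2(v)=(-\tau_t(v))_+$$
is at most $\ell_t(v)-\tau_t(v)$. For weights $\lambda_t\in[0,\eta]$ and $\beta_t\in[0,1]$, put
$$h_t(u)=\tfrac{\lambda_t}{2}\big(h_t^1(u^\top x_t)+\beta_th_t^2(u^\top x_t)\big).$$
This function is nonnegative and convex, and
$$\eta\,\ell_t(u^\top x_t)\ge\lambda_t\tau_t(u^\top x_t)+h_t(u).\tag{3}$$

**Algorithm 1 (LTOG).** Set $\eta=\varepsilon^2/4$ and start a stage.

- *To start a stage,* set $F=0$, $\hat L=0$, $n=0$, and start an epoch.
- *To start an epoch,* estimate $(\mu,\Sigma)$ for $\pi_F$. Set $g=0\in\mathbb R^d$, $W=0$, $\tilde H=0$, and start a block.
- *To start a block,* set $\bar w=\mu-40\Sigma g$ and $Q=0$. Draw fresh independent $z_1,\dots,z_m\sim\mathcal N(0,\Sigma)$.

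In round $t$:

1. Compute $\bar p_t=\bar w^\top x_t$, and let $p_t$ denote $(\mu-40\Sigma g)^\top x_t$. With probability $q$, compute $p_t$ and set $\hat p_t=\bar p_t+(p_t-\bar p_t)/q$. Otherwise set $\hat p_t=\bar p_t$. Predict $\hat v_t=[\hat p_t]$, and add $\ell_t(\hat v_t)$ to $\hat L$.
2. Set $\hat\sigma_t=\sqrt K\max_i|z_i^\top x_t|$ and $\omega_t=\varepsilon\hat\sigma_t/K$. Compute $b_t$ and $j_t^\pm$.
3. If $\eta(|b_t|+j_t)\hat\sigma_t\le\delta$, set $s_t=\hat\sigma_t$ and $\lambda_t=\eta$. Otherwise call the round *heavy*, and set $s_t=\|x_t\|_\Sigma$ and $\lambda_t=\min\{\eta,\ \varepsilon/((|b_t|+j_t)s_t)\}$.
4. Set $\beta_t=\lambda_t|b_t|s_t/\varepsilon$ and $\nu_t=\lambda_t(j_t+\beta_t|b_t|)s_t/2$. Add $\lambda_tb_tx_t$ to $g$, add $\lambda_t|b_t|s_t$ to $Q$, and add $\nu_t$ to $W$. With probability $r_t=\min\{1,N\nu_t+1/T\}$, add the term $h_t/r_t$ to $\tilde H$.
5. The block ends if the round is heavy, or $Q\ge\delta$, or $W\ge\varepsilon$. If it ends, test whether $W\ge\varepsilon$ or $\|g\|_\Sigma\ge\varepsilon$. If so, the epoch is *complete*: increase $n$ by one and set
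$$F(u)\leftarrow(1-\zeta)F(u)+g^\top(u-\mu)+\tilde H(u).$$
6. Stop if $t=T$. If $\hat L+\gamma n/\eta\ge D/\eta^2$, halve $\eta$ and start a stage. Otherwise, start an epoch if one was just completed, or start a block if only the block ended.

### 2.3 Theoretical Analysis

Below, $C$ denotes an absolute constant that may differ between statements.

**Theorem 1.** *In the setting of Section 2.1, for every $m\ge1$, with probability at least $1-1/T$, LTOG satisfies*
$$\sum_{t=1}^T\ell_t(\hat v_t)\le L(u)+C\big(\sqrt{D\,L(u)}+D\big)\qquad\text{for all }u\in\mathcal B.$$

**Remark.** The theorem covers the absolute and pinball losses with labels in $[-1,1]$. It also covers any convex 1-Lipschitz loss on $[-1,1]$ whose minimum value is available: subtract that value and extend the loss with slopes $\pm1$. This gives regret $O(\sqrt{DT}+D)$ against all $u\in\mathcal B$ with $|u^\top x_t|\le1$, which is the benchmark of [3].

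For classification, predict $\operatorname{sign}(\hat v_t)$. Version I uses $\ell_t(v)=(\rho_t/\rho-y_tv)_+$, and version II uses $\ell_t(v)=(\rho_t/\rho)(1-y_tv)_+$.

**Theorem 2.** *Run version $\star\in\{I,II\}$. With probability at least $1-1/T$, the following hold for all $u\in\mathcal B$. If $\rho=\alpha_pT_n/(\alpha_nT_p)\ge1$ and $\bar L=\alpha_nL^\star(u)/T_n$, then*
$$\mathit{sum}\ge1-\bar L-C\Big(\sqrt{\alpha_p\bar LD/T_p}+\alpha_pD/T_p\Big).$$
*If $\rho=c_p/c_n\ge1$, then*
$$\mathit{cost}\le c_nL^\star(u)+C\Big(\sqrt{c_pc_nD\,L^\star(u)}+c_pD\Big).$$

**Remark.** As in [1], the first bound requires the class ratio as an input. The corresponding excess term for ACOG-II can be of order $D_\mu\sqrt{dT\log T}/T_p$.

The next theorem shows that the surrogate regret cannot be improved, even with unlimited computation.

**Theorem 3.** *Let $d\ge2$, $B\ge16d$, $\rho\ge1$, and*
$$k=(d-1)\lfloor\log_4(B/\sqrt d)\rfloor=\Theta(d\log B).$$
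*For every integer $n\ge\rho$ with $kn\le T$, there are a random stream of 2-sparse samples, independent of the learner, and a stream-dependent $u\in\mathcal B$ with $\mathbb EL^{II}(u)\le2kn$, such that every learner satisfies*
$$\mathbb E\Big[\sum_t\rho_t(1-y_t\hat v_t)_+-L^{II}(u)\Big]\ge\frac k4\sqrt{\rho n}.$$

**Remark.** If $T\le B^{O(1)}$, then $D=O(k)$, and Theorem 1 bounds the same expectation by $O(k\sqrt{\rho n})$. In this range the dependence on the dimension, the norm, the cost ratio and the comparator's loss is therefore optimal.

## 3 Efficient Implementation

### 3.1 Estimating the Moments

We use two standard results on log-concave distributions.

**Fact 1** ([8]). A linear functional of a log-concave random vector is log-concave. A real log-concave variable $Y$ with mean 0 and variance 1 satisfies $\Pr(|Y|>a)\le e^{1-a}$ for all $a\ge0$.

**Fact 2** (hit-and-run [9], after rounding a level set [9], [10]). Let $F$ be convex and $\Lambda$-Lipschitz on $\mathcal B$. One can draw a point within total variation distance $\theta$ of $\pi_F$ using $\mathrm{poly}(d,\log(2+B\Lambda),\log(1/\theta))$ operations and evaluations of $F$.

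Step 3 of Algorithm 1 always ensures $\lambda_t(|b_t|+j_t)s_t\le\varepsilon$. Hence $\beta_t\le1$, and $h_t$ is $2\eta$-Lipschitz. Since $r_t\ge1/T$, the function $F$ has Lipschitz constant at most $\eta T+2\eta T^2\le T^2$.

Take $n_0=\mathrm{poly}(d,1/\zeta,\log T)$ independent samples from $\pi_F$. In coordinates where $\pi_F$ is isotropic, truncate the coordinates using Fact 1 and apply Hoeffding's inequality. All empirical first and second moments are then within $\zeta/(10d)$ of their expectations, with probability at least $1-T^{-3}/2$. In that case the empirical mean and twice the empirical covariance satisfy (2).

Old epochs need not be stored. Let $\theta=1/(4n_0T^3)$, and keep only the terms of $F$ from the last $\lceil\zeta^{-1}\ln(2BT^2/\theta)\rceil$ epochs. Because of tempering, the omitted part varies by at most $\theta$ over $\mathcal B$. Omitting it changes $\pi_F$ by at most $\theta$ in total variation.

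Applying Fact 2 to the stored part thus gives (2) with failure probability at most $T^{-3}/2+2n_0\theta=T^{-3}$. In the analysis, $F$ always denotes the full function.

### 3.2 Running Time

**Theorem 4.** *With probability at least $1-1/T$, the bound of Theorem 1 holds and LTOG uses*
$$O\big(m(\mathrm{nnz}+T)\big)+T^{3/4+C/m}(mD)^C$$
*operations and $T^{C/m}(mD)^C$ memory. In particular:*

1. *For a suitable absolute constant $m$, the total time is $O(\mathrm{nnz}+T)+\mathrm{poly}(D)$.*
2. *For $m=\lceil\ln T\rceil$, the total time is $O((\mathrm{nnz}+T)\log T)+\mathrm{poly}(D)$ and the memory is $\mathrm{poly}(D)$.*

**Remark.** In [1] and [3], the sketch replaces the preconditioner, so a small sketch discards information. Here it only schedules the dense computations and weights the stored terms. The regret bound does not depend on $m$.

## 4 Conclusion

Once the stream is longer than a fixed polynomial in $d\log(BT)$, the regret of exponential weights is attainable at a constant multiple of the cost of reading the data. This holds for both cost-sensitive hinge losses and requires no low-rank structure.

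The time bound is amortized and counts real arithmetic operations. The constants are large and the additive polynomial has high degree, so we make no claim of practical speed. It remains open how small that polynomial can be, and whether a deterministic learner can achieve the same result.

## Appendix A. Proofs of Theorems

### A.1 Log-Concave Estimates

For a continuous convex $F$ on $\mathcal B$, define
$$\Delta=F-\min_{\mathcal B}F,\qquad f_F(u)=F(u)+\ln\mathbb E_{v\sim\mathrm{Unif}(\mathcal B)}e^{-F(v)}.$$
Thus $e^{-f_F}$ is the density of $\pi=\pi_F$ relative to the uniform distribution.

**Lemma 1.** *For $u\in\mathcal B$ and $0\le\alpha<1$:*

1. $\|u-\mu_\pi\|_{\Sigma_\pi^{-1}}\le2(d+1+\Delta(u))$.
2. $\mathbb E_\pi e^{\alpha\Delta}\le(1-\alpha)^{-d}$.
3. *If $F$ is $T^2$-Lipschitz, then $f_F(u)\ge-2-2D$.*

**Proof.** For part 1, let $a=1/(d+1+\Delta(u))$, $v\sim\pi$, and $v'=(1-a)v+au$. Convexity gives $F(v')\le F(v)+a\Delta(u)$. The density of $v'$ is therefore at most $(1-a)^{-d}e^{a\Delta(u)}\le e$ times that of $\pi$. For every $x$,
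$$a^2\big(x^\top(u-\mu_\pi)\big)^2\le\mathbb E\big(x^\top(v'-\mu_\pi)\big)^2\le e\,x^\top\Sigma_\pi x.$$
Maximizing over $x$ proves the claim.

For part 2, let $v^*$ minimize $F$. Then $\Delta((1-\alpha)v+\alpha v^*)\le(1-\alpha)\Delta(v)$. A change of variables gives $\int e^{-\Delta}\ge(1-\alpha)^d\int e^{-(1-\alpha)\Delta}$.

For part 3, let $a=1/(BT^2)$. The set $(1-a)u+a\mathcal B$ has relative volume $a^d\ge e^{-2D}$, and $F\le F(u)+2$ on it. ∎

**Lemma 2.** *Assume (2), and let $\|w-\mu_\pi\|_{\Sigma^{-1}}\le1/200$. For $x\in\mathbb R^d$, put $\sigma=\|x\|_\Sigma$ and $X=x^\top(v-w)$, where $v\sim\pi$. Then*
$$\mathbb E(X-o)_+\ge\sigma/60\quad(0\le o\le\sigma/200),\qquad(\mathbb EX^4)^{1/4}\le3\sigma.$$
*If $\sigma\le1/4$, then also $\mathbb Ee^{2|X|}\le4$.*

**Proof.** Assume $x\neq0$. Write $X=\sigma'Y+o'$, with $Y$ as in Fact 1, $\sigma/2\le\sigma'\le\sigma$, and $|o'|\le\sigma/200$. Integrating the tail bound gives $\mathbb EY^4\le24e<66$ and $\mathbb Ee^{|Y|/2}\le1+e$. These imply the last two claims.

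Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^4)^{-1/2}\ge1/9$, so $\mathbb EY_+\ge1/18$. Hence $\mathbb E(X-o)_+\ge\sigma/36-\sigma/100\ge\sigma/60$. ∎

### A.2 The Random Choices

Write $\sigma_t=\|x_t\|_\Sigma$. For an epoch, let $H=\sum_th_t$, summed over its rounds. We need five events.

**(E1)** *Every epoch satisfies (2).* By Section 3.1, this fails with probability at most $T^{-3}$ per epoch.

**(E2)** *Every round satisfies $\sigma_t\le\hat\sigma_t\le K\sigma_t$.*

For a sample independent of $z_1,\dots,z_m$, this fails with probability at most $K^{-m/2}+me^{-K/2}\le2T^{-4}$.

To handle adaptivity, condition on the history before a block. Consider a fictitious continuation with the same adversary and the same coins in Step 1, in which $\lambda_t=\eta$ always and the block never ends. Its samples are independent of $z_1,\dots,z_m$.

In the real block, every round except possibly the last has $\lambda_t=\eta$. The real samples are therefore a prefix of the fictitious ones. A union bound gives failure probability at most $2T^{-3}$ per block.

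We record some consequences of (E1) and (E2). A block starts with $\|g\|_\Sigma<\varepsilon$. Before any of its rounds, $g$ has moved by at most $Q<\delta$ in this norm. One round moves $g$ by at most $\varepsilon$ and adds at most $\varepsilon/2$ to $W$. Hence
$$\|g\|_\Sigma\le3\varepsilon,\qquad W\le2\varepsilon,\qquad\|\bar w-\mu_\pi\|_{\Sigma^{-1}}\le40\varepsilon+\zeta\le\tfrac1{200}.\tag{4}$$
Also $|p_t-\bar p_t|\le40\delta\sigma_t=q\varepsilon\sigma_t/K$, so
$$\max\{|p_t-\bar p_t|,\ |\hat p_t-\bar p_t|\}\le\omega_t\le\varepsilon\sigma_t.\tag{5}$$

**(E3)** *Every epoch stores at most $3N$ terms, and at its end*
$$|\tilde H(u)-H(u)|\le\zeta(d+2+\Delta(u))\qquad\text{for all }u\in\mathcal B,\tag{6}$$
*where $\Delta$ refers to the function $F$ at the start of the epoch.*

The coins in Step 4 have no effect on the run until the epoch ends. We may thus condition on everything else in the epoch and regard them as independent. Assume that (E1) and (E2) hold in this epoch.

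Put $R(u)=1+\|u-\mu_\pi\|_{\Sigma^{-1}}$. We have $h_t^1(v)\le j_t|v-\bar p_t|$ and $h_t^2(v)\le|b_t||v-\bar p_t|$. Together with (4) and $\sigma_t\le s_t$, this gives $h_t(u)\le\nu_tR(u)$.

For fixed $u$, the random terms of $\tilde H(u)$ are therefore bounded by $R(u)/N$, and their total variance is at most $R(u)^2/N$. Bernstein's inequality yields
$$\Pr\big(|\tilde H(u)-H(u)|>\zeta R(u)/4\big)\le2e^{-N\zeta^2/40}.$$

Cover $\mathcal B$ by at most $(48BT^2/\zeta)^d$ closed subsets of diameter at most $\zeta/(8T^2)$. In each subset choose a point minimizing $R$. By the choice of $N$, the deviation is at most $\zeta R/4$ at all these points, with probability at least $1-T^{-3}$.

Since $\tilde H-H$ is $T^2$-Lipschitz, it follows that $|\tilde H-H|\le\zeta R/2$ throughout $\mathcal B$. Lemma 1(1) and (2) now give (6).

The expected number of stored terms is at most $NW+1\le N$. By a Chernoff bound, their number exceeds $3N$ with probability at most $e^{-N}\le T^{-3}$.

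**(E4)** *Let $\bar\ell_t$ be the expectation of $\ell_t(\hat v_t)$ over the coin in Step 1. Throughout every stage,*
$$(1-2\eta)\hat L\le\sum_t\bar\ell_t+3D/\eta.\tag{7}$$

For $a\in[0,2]$ we have $e^{\eta(1-2\eta)a}\le1+\eta a$. Therefore $\exp\big(\eta(1-2\eta)\hat L-\eta\sum_t\bar\ell_t\big)$ is a supermartingale within a stage. By the maximal inequality, it ever exceeds $T^3$ with probability at most $T^{-3}$.

**(E5)** *Step 1 computes $p_t$ at most $2qT+2\ln T$ times.* A Chernoff bound gives failure probability at most $T^{-2}$.

There are at most $T$ blocks, $T$ epochs and $T$ stages. All five events thus hold with probability at least $1-7T^{-2}\ge1-1/T$. We assume them in the proofs of Theorems 1, 2 and 4.

### A.3 Proof of Theorem 1

Fix an epoch, complete or not. In the next two lemmas, sums run over its rounds and $g$ is its final gradient sum. Define
$$a_t=\lambda_t|b_t|\sigma_t,\qquad J_t=\lambda_tj_t\sigma_t,\qquad P=\|g\|_\Sigma^2+\sum_t(a_t^2+\varepsilon J_t),$$
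$$G(u)=g^\top(u-\mu)+H(u),\qquad S(u)=\eta\sum_t\Big(\ell_t(u^\top x_t)-(1-\eta/\varepsilon)\bar\ell_t\Big).$$
Note that $a_t+J_t\le\varepsilon$.

**Lemma 3.** *For all $u\in\mathcal B$,*
$$G(u)+\mathbb E_\pi e^{-G}-1\le S(u)-P+\zeta.$$

**Proof.** Call a round *near* if $b_t\ne0$ and $\ell_t(\bar p_t)\le|b_t|\sigma_t/200$. Call it *far* otherwise.

*Step 1: one round.* On $[\bar p_t-\omega_t,\bar p_t+\omega_t]$ we have $\ell_t\le\tau_t+j_t\omega_t$. Since $\mathbb E\hat p_t=p_t$, (1) and (5) give
$$0\le\bar\ell_t\le\min\{2,A_t\},\qquad A_t:=\tau_t(p_t)+\varepsilon j_t\sigma_t.$$
In particular, $U_t:=\lambda_tA_t-(1-\eta/\varepsilon)\lambda_t\bar\ell_t$ is nonnegative.

In a far round, (5) implies $\lambda_tA_t\ge a_t/400$. If $A_t\le4$, then
$$U_t\ge\frac{\eta\lambda_tA_t}{\varepsilon}\ge\frac{(\lambda_tA_t)^2}{4\varepsilon}\ge100a_t^2.$$
If $A_t>4$, then $U_t\ge\lambda_tA_t/2\ge a_t/800\ge100a_t^2$.

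If $\lambda_t<\eta$, the round is heavy and $a_t+J_t=\varepsilon$. In that case
$$(\eta-\lambda_t)\bar\ell_t\le2\eta\le\varepsilon^2/2\le a_t^2+\varepsilon J_t.$$
Every round therefore satisfies
$$\eta(1-\eta/\varepsilon)\bar\ell_t\le\lambda_t\tau_t(p_t)+2\varepsilon J_t+a_t^2-100a_t^2\,\mathbf 1\{t\text{ is far}\}.\tag{8}$$

*Step 2: summing over the epoch.* Let $g_t$ be the value of $g$ before round $t$. Then $p_t=\mu^\top x_t-40g_t^\top\Sigma x_t$. Expanding $\|g\|_\Sigma^2$ gives
$$\sum_t\lambda_t\tau_t(p_t)=\sum_t\lambda_t\tau_t(\mu^\top x_t)-20\|g\|_\Sigma^2+20\sum_ta_t^2.$$
By (3),
$$\eta\sum_t\ell_t(u^\top x_t)\ge\sum_t\lambda_t\tau_t(\mu^\top x_t)+G(u).$$
Combining these two relations with (8), we obtain
$$G(u)\le S(u)-20\|g\|_\Sigma^2+21\sum_ta_t^2-100\sum_{\rm far}a_t^2+2\varepsilon\sum_tJ_t.\tag{9}$$

*Step 3: the normalizing factor.* Since $\beta_t\ge a_t/\varepsilon$, we have $H\ge H_0$, where
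$$H_0(v)=\sum_t\frac{\lambda_t}2h_t^1(v^\top x_t)+\sum_{\rm near}\frac{\lambda_ta_t}{2\varepsilon}h_t^2(v^\top x_t).$$
This is a nonnegative combination of functions $(\pm x_t^\top(v-\bar w)-o)_+$ with $0\le o\le\sigma_t/200$, where $\bar w$ belongs to the block of round $t$. The sum of their coefficients, each multiplied by its $\sigma_t$, is
$$W_0=\frac12\sum_tJ_t+\frac1{2\varepsilon}\sum_{\rm near}a_t^2\le W\le2\varepsilon.$$
By (4), Lemma 2 and Minkowski's inequality,
$$\mathbb E_\pi H_0\ge W_0/60,\qquad(\mathbb E_\pi H_0^4)^{1/4}\le3W_0.$$

Let $X=-g^\top(v-\mu)$ with $v\sim\pi$. By (2), (4) and Lemma 2, we have $\mathbb EX\le\zeta$, $(\mathbb EX^4)^{1/4}\le3\|g\|_\Sigma$ and $\mathbb Ee^{2|X|}\le4$. Taylor's theorem and $H_0\ge0$ give
$$e^{-G}\le e^{X-H_0}\le1+X-H_0+(X^2+H_0^2)e^{|X|}.$$
Taking expectations and applying Cauchy–Schwarz,
$$\mathbb E_\pi e^{-G}-1\le\zeta+18\|g\|_\Sigma^2-\frac{W_0}{60}+18W_0^2\le\zeta+18\|g\|_\Sigma^2-\frac{W_0}{75}.\tag{10}$$

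Now add (9) and (10). The coefficient of $\|g\|_\Sigma^2$ is $-2$. That of $J_t$ is $2\varepsilon-1/150\le-\varepsilon$. That of $a_t^2$ is $-79$ in far rounds and $21-1/(150\varepsilon)\le-1$ in near rounds. ∎

**Lemma 4.** *If the epoch is complete and changes $F$ to $F'$, then*
$$f_{F'}(u)-f_F(u)\le S(u)-\gamma\qquad\text{for all }u\in\mathcal B.$$

**Proof.** Since $s_t\le K\sigma_t$, we have $W\le K^2P/(2\varepsilon)$. Either condition for completing the epoch thus implies $P\ge\varepsilon^2/K^2=2\gamma$.

Let $\tilde G=G-H+\tilde H$. Up to an additive constant, $F'=F-\zeta\Delta+\tilde G$. Applying (6) twice,
$$\begin{aligned}
f_{F'}(u)-f_F(u)&=-\zeta\Delta(u)+\tilde G(u)+\ln\mathbb E_\pi e^{\zeta\Delta-\tilde G}\\
&\le G(u)+2\zeta(d+2)+\ln\mathbb E_\pi e^{2\zeta\Delta-G}.
\end{aligned}$$
The unbounded part $\zeta\Delta(u)$ of the sampling error has cancelled.

The previous proof gives $\mathbb E_\pi e^{-2G}\le\mathbb Ee^{2|X|}\le4$. Also $(e^y-1)^2\le e^{2y}-1$ for $y\ge0$. By Cauchy–Schwarz and Lemma 1(2),
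$$\mathbb E_\pi e^{2\zeta\Delta-G}-\mathbb E_\pi e^{-G}\le2\sqrt{(1-4\zeta)^{-d}-1}\le6\sqrt{\zeta d}.$$
Using $\ln y\le y-1$ and Lemma 3, we get
$$f_{F'}(u)-f_F(u)\le S(u)-2\gamma+7\zeta d+6\sqrt{\zeta d}.$$
The last two terms sum to at most $10\sqrt{\zeta d}=\gamma$. ∎

Now consider a stage with $n$ complete epochs, and let $L_\eta(u)$ be the loss of $u$ in that stage. It starts with $f_F=0$.

If the stage ends with an incomplete epoch, replace $F$ by $F+G$ for the analysis only. By Lemma 3, this increases $f_F(u)$ by at most $S(u)+\zeta$. The final function is still $T^2$-Lipschitz. Summing over the epochs and using Lemma 1(3),
$$(1-\eta/\varepsilon)\sum_t\bar\ell_t+\frac{\gamma n}\eta\le L_\eta(u)+\frac{4D}\eta.$$
Together with (7), this gives
$$(1-2\eta/\varepsilon)\hat L+\frac{\gamma n}\eta\le L_\eta(u)+\frac{7D}\eta.$$
The stopping rule ensures $\hat L\le D/\eta^2+2\le2D/\eta^2$. With $C_0=7+4/\varepsilon$, we conclude that
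$$\hat L+\frac{\gamma n}\eta\le L_\eta(u)+\frac{C_0D}\eta.\tag{11}$$

In every stage except the last, the left side of (11) is at least $D/\eta^2$. Since $L_\eta(u)\le L(u)$, such a stage has $1/\eta\le C_0+\sqrt{L(u)/D}$. The values $1/\eta$ start at an absolute constant and double from stage to stage. Hence
$$\sum_{\rm stages}\frac1\eta=O\Big(1+\sqrt{L(u)/D}\Big).\tag{12}$$
Summing (11) over the stages proves Theorem 1. ∎

### A.4 Proof of Theorem 2

In either version, a mistake in round $t$ implies $\rho\,\ell_t(\hat v_t)\ge\rho_t$. In version I we have $\rho L(u/\rho)=L^I(u)$, and in version II we have $\rho L(u)=L^{II}(u)$. Theorem 1 therefore gives
$$\rho M_p+M_n\le L^\star(u)+C\big(\sqrt{\rho DL^\star(u)}+\rho D\big).$$
For the respective choices of $\rho$, the left side equals $(1-\mathit{sum})T_n/\alpha_n$ or $\mathit{cost}/c_n$. Substitution proves both bounds. ∎

### A.5 Proof of Theorem 3

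Let $h=\lfloor\log_4(B/\sqrt d)\rfloor$, and let $e_0,\dots,e_{d-1}$ be the standard basis. For each $i=1,\dots,d-1$, set $\theta_{i,0}=0$. Then, for $l=1,\dots,h$, present the sample
$$x_{i,l}=\tfrac34\,4^{l-h}(e_i-\theta_{i,l-1}e_0)$$
$n$ times. The labels are independent and equal $+1$ with probability $1/(1+\rho)$.

Let $V_{i,l}=\sum_t\rho_ty_t$ over these $n$ rounds. Let $\chi_{i,l}\in\{-1,1\}$ be its sign, breaking ties arbitrarily, and set $\theta_{i,l}=\theta_{i,l-1}+\chi_{i,l}4^{-l}$. After all $k$ groups, fill the remaining rounds with $(e_0,+1)$.

Since $|\theta_{i,l}|\le1/3$, all samples have norm at most 1. The comparator
$$u=4^h\Big(e_0+\sum_i\theta_{i,h}e_i\Big)$$
lies in $\mathcal B$ and has zero loss in the filling rounds. Moreover,
$$\chi_{i,l}\,u^\top x_{i,l}=\tfrac34\Big(1+\chi_{i,l}\sum_{r=l+1}^h\chi_{i,r}4^{l-r}\Big)\in[\tfrac12,1].$$
Its loss in group $(i,l)$ is therefore at most $\sum_t\rho_t-|V_{i,l}|/2$. Since $\mathbb E\rho_t=2\rho/(1+\rho)\le2$, we get $\mathbb EL^{II}(u)\le2kn$.

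In a round with a random label, any prediction $v$ has expected loss
$$\frac\rho{1+\rho}\big((1-v)_++(1+v)_+\big)\ge\mathbb E\rho_t.$$
The expected regret is thus at least $k\,\mathbb E|V|/2$, where $V$ has the law of $V_{i,l}$.

The summands of $V$ have mean 0, variance $\rho$ and fourth moment at most $\rho^3$. Hence $\mathbb EV^2=n\rho$ and $\mathbb EV^4\le n\rho^3+3n^2\rho^2\le4n^2\rho^2$. Hölder's inequality gives
$$\mathbb E|V|\ge\frac{(\mathbb EV^2)^{3/2}}{(\mathbb EV^4)^{1/2}}\ge\frac{\sqrt{n\rho}}2.\qquad∎$$

### A.6 Proof of Theorem 4

A stage contains at most $D/(\gamma\eta)+2$ epochs. Apply (12) to $u=0$, for which $L(0)\le T$. The total number of epochs is then
$$E=O\big((D+\sqrt{DT})/\gamma\big).$$
By (E3) and Section 3.1, storing $F$ and estimating its moments take $\mathrm{poly}(K,D)$ memory and $\mathrm{poly}(K,D)$ time per epoch.

Next we count the blocks. At most $E$ of them end together with an epoch. Every other block ends with a heavy round or with $Q\ge\delta$.

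A heavy round has $a_t+J_t\ge\delta/K$, by (E2). Its contribution to $W$ is
$$\nu_t=\tfrac12(J_t+a_t^2/\varepsilon)\ge\tfrac14(\delta/K)^2.$$
Since $W\le2\varepsilon$, an epoch contains at most $(K/\delta)^2$ heavy rounds.

Within an epoch, $\sum_t(\lambda_tb_ts_t)^2\le2\varepsilon W\le1$. By Cauchy–Schwarz, the increments of $Q$ over the whole stream sum to at most $\sqrt{TE}$. The number of blocks is therefore at most
$$E+E(K/\delta)^2+\sqrt{TE}/\delta\le T^{3/4}\,\mathrm{poly}(K,D).$$

Starting and ending a block, including a possible heavy round, costs $O(md^2)$ once $\Sigma$ has been factored for the epoch. By (E5), the computations of $p_t$ cost $O(T+d^2\log T)$ in total. All remaining work in round $t$ takes $O(m(1+\|x_t\|_0))$ time.

Substituting the value of $K$ gives the general time and memory bounds. For $m=\lceil8C\rceil$, the additive time is at most $T^{7/8}\mathrm{poly}(D)$, which is at most $T+\mathrm{poly}(D)$ by Young's inequality. For $m=\lceil\ln T\rceil$, we have $T^{C/m}\le e^C$, and the same argument applies. ∎

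## Appendix B. Related Work

### B.1 Cost-Sensitive Classification

The two metrics, the two surrogates and the passage from regret to weighted mistakes come from [1], [2]. Theorem 2 applies that passage to our regret bound. We obtain the guarantee with a new algorithm and prove nothing about the Oja-based method of [1].

### B.2 Online Learning

The second-order Perceptron [11], AROW [12] and Online Newton Step [5] summarize the past by a quadratic form. The connection between such methods and exponential weights is developed in [13].

Continuous exponential weights and its volume argument are classical; see [5]. Implementations by sampling appear in [6], [7], [14], and Foster et al. [7] emphasize that improper predictions allow logarithmic dependence on the norm. Our use of estimated moments and a decreasing volume potential resembles the cutting-plane method of Bertsimas and Vempala [15]. Recent work obtains per-round cost independent of $T$ for the different problem of portfolio selection [16].

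Lazy updates against oblivious adversaries go back to Kalai and Vempala [17]. Theorem 3 adapts the lower-bound construction of Ben-David, Pál and Shalev-Shwartz [18] to weighted hinge losses.

### B.3 Sketching Methods

Luo et al. [3] introduced sketched online Newton methods with sparse updates, and [4] gives recent bounds based on Frequent Directions. Input-sparsity algorithms for batch regression are due to Clarkson and Woodruff [19]. Estimating norms crudely with a constant number of Gaussian vectors is a device from row sampling [20]. Replacing a sketch once it has affected the output is the sketch-switching idea of [21].

Importance sampling of loss terms is standard in coreset constructions. For logistic and hinge losses, small relative-error coresets require assumptions on the data [22], [23]. Lemma 4 avoids those assumptions by allowing an error that grows with the distance from the current mean and cancelling it by tempering.
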